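\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\ud}{\mathbf{u}^{*}_{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{A Pathwise Proof of the Sharp Oracle Inequality\\
for Nonparametric Autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the sharp oracle inequalities of
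Arkoun, Brua and Pergamenshchikov (2018) for sequential model selection in
nonparametric autoregression, for both the quadratic and the robust risk.
The selected estimator is compared with the best one on each sample path.
As a result, the probability that the sequential procedure is truncated
never has to be estimated, and no concentration inequality is needed.
The argument also lowers the leading constant to $(1+\delta)^2$ and gives
an explicit remainder.
\end{abstract}

\section{Introduction}\label{sec:In}

A first order autoregression whose coefficient varies with time is
described by the equations
\begin{equation}\label{eq:model}
y_k=S(x_k)\,y_{k-1}+\xi_k,\qquad x_k=a+\frac{k(b-a)}{n},\qquad 1\le k\le n.
\end{equation}
Here $a<b$ and $y_0$ are constants, and the $\xi_k$ are i.i.d.\ with an
unknown density $p$ from a class $\cP$. One observes $y_1,\dots,y_n$ and
wishes to recover the function $S$. The quadratic and robust risks of an
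estimator $\wh S$ are
\[
\cR_p(\wh S,S)=\E_{p,S}\|\wh S-S\|^2,\qquad
\cR^*(\wh S,S)=\sup_{p\in\cP}\cR_p(\wh S,S),
\]
where $\|\cdot\|$ is the norm of $\mathbf L_2[a,b]$.

Sequential estimators of $S$ at a point were developed in \cite{A11} and
\cite{AP16}. Arkoun, Brua and Pergamenshchikov \cite{ABP18}, following the
scheme of \cite{GP09,GP11}, used them to turn \eqref{eq:model} into a
regression model. That model is valid on the event $\Gamma$ that none of
the stopping rules is truncated. They then chose an estimator $\wh S_*$
from a finite family $(\wh S_\lambda)_{\lambda\in\Lambda}$ by a penalized
criterion with a parameter $0<\delta\le1/12$. Their main theorem is the
oracle inequality
\begin{equation}\label{eq:ABP}
\cR^*(\wh S_*,S)\le\frac{(1+4\delta)(1+\delta)^2}{1-6\delta}\,
\min_{\lambda\in\Lambda}\cR^*(\wh S_\lambda,S)+\frac{\mathbf B^*_n}{\delta n},
\end{equation}
where $\mathbf B_n^*$ grows more slowly than any positive power of $n$.
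It is the basis of the efficiency results in \cite{ABP21}.

The only proof of \eqref{eq:ABP} known to us is the original one. It
compares the penalty with the risk in expectation, which leaves a term
$\sqrt{\Prob(\Gamma^c)}$ in the remainder. One must then show that
$\Prob(\Gamma^c)$ is very small. This takes a deviation bound for a pilot
estimator, a concentration lemma for $\sum y_j^2$ from \cite{A11}, and a
correlation inequality for dependent variables.

Our aim is to prove \eqref{eq:ABP}, for the same procedure, without any of
these. Outside $\Gamma$ all the estimators vanish, so the choice of
$\lambda$ costs nothing there. To use this fact we prove, on every sample
path, that
\begin{equation}\label{eq:path}
\|\wh S_*-S\|_d\le\sqrt{1+\delta}\,\min_{\lambda\in\Lambda}
\|\wh S_\lambda-S\|_d+13\,T_d .
\end{equation}
Here $\|\cdot\|_d$ is the empirical norm, and $T_d$ is one random variable
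whose second moment is bounded by orthogonality. The inequality
\eqref{eq:path} is obtained by completing a square. The same step replaces
the estimates for differences of weights and the separate lemma on the
penalty in \cite[Section 7.4 and Lemma A.4]{ABP18}.

The ingredients have a history in regression with independent errors.
The criterion is a variant of Mallows' $C_L$ \cite{M73}. Dividing each
fluctuation by a power of the corresponding risk and summing moments over
the family is the method of Li \cite{L87}; normalized sums are also used
in \cite{GP09,ABP18}. Nonasymptotic comparisons with the best realized
loss were given by Kneip \cite{K94} and by Arlot and Bach \cite{AB09}, and
the two fluctuations in Section \ref{sec:Pr} are those of
\cite[equations (4), (5)]{AB09}. Bellec and Zhang \cite{BZ21} derive oracle
inequalities for the unsquared loss from variance bounds in the Gaussian
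model. From \cite{ABP18} we keep the extension of the noise beyond
$\Gamma$, the splitting of the bias, and the martingale expansion of a
quadratic form. What we add is the pathwise argument with random variances
and an arbitrary perturbation, and the observation that it removes
$\Prob(\Gamma^c)$ from the problem. No result of these papers is used in
the proofs.

Section \ref{sec:Co} lists the assumptions. Sections \ref{sec:Re} and
\ref{sec:Ms} recall the procedure, and Section \ref{sec:Mr} states the
theorems. The main step, the inequality \eqref{eq:path}, is in Section
\ref{sec:Pr}. The proofs are completed in Section \ref{sec:Pf}, using two
elementary moment bounds from the Appendix.

\section{Main conditions}\label{sec:Co}

The assumptions are those of \cite{ABP18}. For a parameter
$\varsigma\ge1$, which may depend on $n$, the class $\cP$ consists of the
densities under which
\begin{equation}\label{eq:P}
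\E\xi_1=0,\qquad \E\xi_1^2=1,\qquad
\E\xi_1^{2k}\le\varsigma^k(2k-1)!!\quad\text{for all }k\ge1 .
\end{equation}
For fixed $0<\epsilon<1$ and $L>0$, the set $\Theta_{\epsilon,L}$ consists
of the continuously differentiable functions $S$ on $[a,b]$ with
$\sup|S|\le1-\epsilon$ and $\sup|\dot S|\le L$.

We write $\E$ for $\E_{p,S}$, $[x]$ for the integer part of $x$, and
$\cF_j=\sigma\{\xi_1,\dots,\xi_j\}$. The procedure involves a fixed number
$0<\mu_0<1$. The letters $c$ and $C$ denote positive constants that depend
only on $a,b,y_0,\epsilon,L,\mu_0$.

\section{Passage to a regression model}\label{sec:Re}

Let $n\ge3$, $d=[\sqrt n]$, $h=(b-a)/(2d)$ and $w=n/(2d)$. For
$1\le l\le d$ put
\begin{gather*}
z_l=a+\frac{l(b-a)}{d},\qquad k_{1,l}=[(2l-1)w]+1,\qquad
k_{2,l}=[(2l+1)w]\wedge n,\\
\iota_l=k_{1,l}+[w^{\mu_0}],\qquad N_l=k_{2,l}-\iota_l-1 .
\end{gather*}
The blocks $k_{1,l}\le j\le k_{2,l}$ are disjoint, and $|x_j-z_l|\le h$ on
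the $l$-th block. The construction presupposes that all $N_l\ge1$. By
\eqref{eq:N} below, this fails for only finitely many $n$. For those $n$ we
regard the procedure as truncated: $\Gamma=\emptyset$ and all the
estimators are zero.

The pilot estimator $\wt S_l$ is the ratio
$\sum y_{j-1}y_j/\sum y_{j-1}^2$, with sums over the $j\le\iota_l$ such that
$|x_j-z_l|\le h$, projected onto $[-1+\wt\epsilon,1-\wt\epsilon]$, where
$\wt\epsilon=1/(2+\ln n)$. Set
\[
H_l=\frac{(1-\wt\epsilon)N_l}{1-\wt S_l^2},\qquad
A_{l,k}=\sum_{j=\iota_l+1}^{k}y_{j-1}^2,\qquad
\Gamma=\bigcap_{l=1}^d\{A_{l,k_{2,l}-1}\ge H_l\}.
\]
On $\Gamma$ let $\tau_l$ be the first $k$ with $A_{l,k}\ge H_l$, and define
$\varkappa_l\in(0,1]$ by $A_{l,\tau_l-1}+\varkappa_l^2y_{\tau_l-1}^2=H_l$.
The sequential estimator of $S(z_l)$ is
\begin{equation}\label{eq:Y}
Y_l=\frac1{H_l}\Big(\sum_{j=\iota_l+1}^{\tau_l-1}y_{j-1}y_j
+\varkappa_l\,y_{\tau_l-1}y_{\tau_l}\Big)\one_\Gamma .
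\end{equation}

For a function on the grid put
$\|f\|_d^2=\frac{b-a}{d}\sum_{l=1}^df^2(z_l)$, and use the same notation
for vectors in $\mathbb R^d$. By the \emph{regression model} we mean a
representation
\begin{equation}\label{eq:reg}
Y_l=S(z_l)+\eta_l+\varpi_l\quad\text{on an event }\Gamma,\qquad 1\le l\le d,
\end{equation}
together with observed random variables $\sigma_l>0$, subject to three
conditions.
\begin{itemize}
\item[$(\mathbf C_1)$] There are $\sigma$-fields
$\cG_1\subset\dots\subset\cG_d$ and a constant $\m\ge1$ such that
$\eta_1,\dots,\eta_{l-1},\sigma_l$ are $\cG_l$-measurable and
\[
\E(\eta_l|\cG_l)=0,\qquad \E(\eta_l^2|\cG_l)=\sigma_l^2,\qquad
\E(\eta_l^4|\cG_l)\le\m\sigma_l^4 .
\]
\item[$(\mathbf C_2)$] There are positive constants with
$\sigma_{0,*}\le\sigma_l^2\le\sigma_{1,*}$ for all $l$.
\item[$(\mathbf C_3)$] $\ud=\E\,\one_\Gamma\|\varpi\|_d^2<\infty$.
\end{itemize}

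\begin{proposition}\label{Pr:reg}
Let $p\in\cP$, $S\in\Theta_{\epsilon,L}$ and all $N_l\ge1$. Then the
estimators \eqref{eq:Y} follow the regression model with
$\sigma_l=H_l^{-1/2}$ and
\[
\m=15\varsigma^2,\qquad \sigma_{0,*}=\frac{c}{\sqrt n\,\ln n},\qquad
\sigma_{1,*}=\frac{C}{\sqrt n},\qquad \ud\le\frac{C\varsigma^2\ln^2n}{n}.
\]
\end{proposition}

\section{Model selection}\label{sec:Ms}

Consider any regression model \eqref{eq:reg}. Fix functions
$\phi_1,\dots,\phi_d$ that are orthonormal for $\|\cdot\|_d$, and a finite
set $\Lambda\subset[0,1]^d$ of cardinality $\nu$. Put
\[
\wh\theta_j=\frac{b-a}{d}\sum_{l=1}^dY_l\phi_j(z_l),\qquad
s_j=\frac{b-a}{d}\sum_{l=1}^d\sigma_l^2\phi_j^2(z_l).
\]
The estimator $\wh S_\lambda$ is constant on each of the cells
$[a,z_1],(z_1,z_2],\dots,(z_{d-1},z_d]$, with
$\wh S_\lambda(z_l)=\one_\Gamma\sum_j\lambda(j)\wh\theta_j\phi_j(z_l)$.
The procedure of \cite{ABP18} is $\wh S_*=\wh S_{\wh\lambda}$, where
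$\wh\lambda$ minimizes over $\Lambda$ the function
\[
J_d(\lambda)=\sum_{j=1}^d\lambda^2(j)\wh\theta_j^2
-2\sum_{j=1}^d\lambda(j)\Big(\wh\theta_j^2-\frac{b-a}{d}s_j\Big)
+\delta\,\frac{b-a}{d}\sum_{j=1}^d\lambda^2(j)s_j .
\]

We shall work with matrices. Identify a function with the vector of its
values on the grid, and let $|\cdot|$ and $\langle\cdot,\cdot\rangle$ be
the Euclidean norm and inner product. The vectors
$f_j=\sqrt{(b-a)/d}\,\phi_j$ form an orthonormal basis of $\mathbb R^d$.
Define $W_\lambda$ by $W_\lambda f_j=\lambda(j)f_j$. It is a nonrandom
symmetric matrix of operator norm at most one. With
$\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_d^2)$ we have
$s_j=\langle\Sigma f_j,f_j\rangle$. Hence
$\wh S_\lambda=\one_\Gamma W_\lambda Y$ and $J_d=\frac{b-a}{d}J$, where
\begin{equation}\label{eq:J}
J(\lambda)=|W_\lambda Y|^2-2\langle W_\lambda Y,Y\rangle
+2\tr(W_\lambda\Sigma)+\delta\tr(W_\lambda^2\Sigma).
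\end{equation}

\section{Main results}\label{sec:Mr}

The first two theorems concern the general regression model. Put
\[
\rho_d=24(b-a)\,\m\nu\,\frac{\sigma_{1,*}^2}{\sigma_{0,*}\,d}+\ud .
\]

\begin{theorem}\label{Th:1}
Under $(\mathbf C_1)$--$(\mathbf C_3)$, for any $d\ge1$, any function $S$,
any finite $\Lambda\subset[0,1]^d$ and any $0<\delta\le1$,
\[
\E\|\wh S_*-S\|_d^2\le(1+\delta)^2\,\E\min_{\lambda\in\Lambda}
\|\wh S_\lambda-S\|_d^2+\frac{338}{\delta}\,\rho_d .
\]
\end{theorem}

\begin{theorem}\label{Th:2}
If in addition $S$ is continuously differentiable, then
\[
\E\|\wh S_*-S\|^2\le(1+\delta)^2\,\E\min_{\lambda\in\Lambda}
\|\wh S_\lambda-S\|^2
+\frac{356}{\delta}\Big(\rho_d+\frac{(b-a)^2\|\dot S\|^2}{d^2}\Big).
\]
\end{theorem}

For the autoregression we obtain the main theorem.

\begin{theorem}\label{Th:3}
Let $n\ge3$, $S\in\Theta_{\epsilon,L}$ and $0<\delta\le1$. In the model
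\eqref{eq:model},
\[
\cR^*(\wh S_*,S)\le(1+\delta)^2\min_{\lambda\in\Lambda}
\cR^*(\wh S_\lambda,S)+\frac{\mathbf B^*_n}{\delta n},\qquad
\mathbf B_n^*=C\varsigma^2(\nu+\ln n)\ln n .
\]
The same inequality holds with $\cR_p$ in place of $\cR^*$, for every
$p\in\cP$.
\end{theorem}

In \cite{ABP18} it is assumed that $\varsigma$ and $\nu$ are $o(n^\gamma)$
for every $\gamma>0$. Then so is $\mathbf B_n^*$, and Theorem \ref{Th:3}
contains Theorems 5.3 and 5.4 of that paper, in particular \eqref{eq:ABP}.
Likewise Theorems \ref{Th:1} and \ref{Th:2} contain its Theorems 5.1 and
5.2, where $\m$ is at most a constant multiple of $\varsigma^2$ and the
remainder has an additional term in $\sqrt{\Prob(\Gamma^c)}$.

\begin{remark}
We make no claim about the size of $\Prob(\Gamma^c)$. It matters when one
goes on to bound the risk of the oracle itself, as in \cite{ABP21}, but not
for the oracle inequality.
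\end{remark}

\begin{remark}
In \cite{ABP18} the moment conditions are written with the fields
$\sigma\{\eta_1,\dots,\eta_{l-1},\sigma_l\}$, which need not increase. We
read them as conditions on a filtration. This is what holds in the
autoregression, and it gives the orthogonality of the $\eta_l^2-\sigma_l^2$
used in Proposition 6.1 of that paper.

Under the literal reading the inequality for the general model would fail.
Take $S=0$, $\varpi=0$, $\Gamma=\Omega$ and
$\Lambda=\{(0,\dots,0),(1,\dots,1)\}$. Let the $\eta_l$ be i.i.d.\ with
values $-1,0,1$ and probabilities $\frac14,\frac12,\frac14$, and let $U$ be
an independent event of probability $\frac19$. Put $\sigma_l^2=1$ on
$\{\eta_l\ne0\}\setminus U$ and $\sigma_l^2=\frac1{10}$ elsewhere. The
literal conditions hold with $\m=10$, and the oracle risk is zero. But on
$U$ the second weight is selected whenever $|\eta|^2>(2+\delta)d/10$, so
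the risk of $\wh S_*$ does not tend to zero as $d\to\infty$.
\end{remark}

\section{Properties of the regression model}\label{sec:Pr}

For a vector $v$ and a symmetric matrix $B$ put
\[
F(v,B)=\langle v,\eta\rangle+\langle B\eta,\eta\rangle-\tr(B\Sigma).
\]
To each $\lambda\in\Lambda$ we attach a bias, a scale $r_\lambda\ge0$ and
two fluctuations:
\begin{gather*}
\beta_\lambda=W_\lambda S-S,\qquad
r_\lambda^2=|\beta_\lambda|^2+\tr(W_\lambda^2\Sigma),\\
F_{1,\lambda}=F(\beta_\lambda,W_\lambda),\qquad
F_{2,\lambda}=F(2W_\lambda\beta_\lambda,W_\lambda^2).
\end{gather*}
All the error terms will be bounded through the variable $T\ge0$ given by
\begin{equation}\label{eq:T}
T^2=\one_\Gamma|\varpi|^2+\sum_{\lambda\in\Lambda}
\frac{F_{1,\lambda}^2+F_{2,\lambda}^2}{r_\lambda^2},
\qquad T_d=\sqrt{\frac{b-a}{d}}\;T .
\end{equation}
If $r_\lambda=0$, then $\beta_\lambda=0$ and $W_\lambda=0$. Both
fluctuations then vanish, and the term is omitted.

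\begin{proposition}\label{Pr:T}
Under $(\mathbf C_1)$--$(\mathbf C_3)$ we have $\E T_d^2\le\rho_d$.
\end{proposition}

\begin{proof}
For nonrandom $v$ and $B$ write
\[
F(v,B)=\sum_lv_l\eta_l+\sum_lB_{ll}(\eta_l^2-\sigma_l^2)
+2\sum_l\eta_l\sum_{i<l}B_{li}\eta_i .
\]
By $(\mathbf C_1)$ every sum here, including the inner one, has orthogonal
terms. So the second moments of the three parts are at most
\[
\sigma_{1,*}|v|^2,\qquad \m\sigma_{1,*}^2\sum_lB_{ll}^2,\qquad
4\sigma_{1,*}^2\sum_l\sum_{i<l}B_{li}^2 ,
\]
and therefore $\E F^2(v,B)\le3\sigma_{1,*}|v|^2+6\m\sigma_{1,*}^2\tr B^2$.
In both $F_{1,\lambda}$ and $F_{2,\lambda}$ we have
$|v|\le2|\beta_\lambda|$ and $\tr B^2\le\tr W_\lambda^2$. By
$(\mathbf C_2)$, $r_\lambda^2$ is at least the nonrandom number
$|\beta_\lambda|^2+\sigma_{0,*}\tr W_\lambda^2$. Thus, for $i=1,2$,
\[
\E\frac{F_{i,\lambda}^2}{r_\lambda^2}\le
\frac{12\sigma_{1,*}|\beta_\lambda|^2+6\m\sigma_{1,*}^2\tr W_\lambda^2}
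{|\beta_\lambda|^2+\sigma_{0,*}\tr W_\lambda^2}
\le12\,\m\,\frac{\sigma_{1,*}^2}{\sigma_{0,*}} .
\]
It remains to add these $2\nu$ bounds.
\end{proof}

The next proof is deterministic.

\begin{proposition}\label{Pr:path}
For $0<\delta\le1$ the inequality \eqref{eq:path} holds on every sample
path.
\end{proposition}

\begin{proof}
Outside $\Gamma$ all the estimators are zero and there is nothing to prove.
On $\Gamma$, fix $\lambda$ and drop it from the notation. Put
\[
g=WY-S=\beta+W\eta+W\varpi,\qquad e=|g| .
\]
By \eqref{eq:T} we have $|F_1|\le Tr$, $|F_2|\le Tr$ and
$|W\varpi|\le|\varpi|\le T$.

First we bound the scale by the loss. Since $|\beta+W\eta|^2=r^2+F_2$, we
have $r^2-Tr\le(e+T)^2$. If $r\ge T$, the left side is at least $(r-T)^2$.
So in every case
\begin{equation}\label{eq:r}
r\le e+2T .
\end{equation}

Next we compare the criterion with the loss. The quantity
$K=|S|^2+2\langle S,Y-S\rangle$ does not depend on $\lambda$, and expanding
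\eqref{eq:J} gives
\[
J+K=e^2-2D+\delta\tr(W^2\Sigma),
\]
where
\[
D=\langle g,\eta+\varpi\rangle-\tr(W\Sigma)=F_1+\langle g+W\eta,\varpi\rangle .
\]
Now $|W\eta|=|g-\beta-W\varpi|\le e+r+T$, so by \eqref{eq:r}
\[
|D|\le Tr+T(2e+r+T)\le4Te+5T^2 .
\]
Also $0\le\tr(W^2\Sigma)\le r^2\le(e+2T)^2$. Hence, for every
$\lambda\in\Lambda$,
\begin{align*}
(e_\lambda-4T)^2\le J(\lambda)+K+26T^2
&\le e_\lambda^2+8Te_\lambda+36T^2+\delta(e_\lambda+2T)^2\\
&\le(1+\delta)(e_\lambda+6T)^2 .
\end{align*}
Use the lower bound at $\wh\lambda$ and the upper bound at $\lambda$. As
$J(\wh\lambda)\le J(\lambda)$,
\[
e_{\wh\lambda}\le4T+\sqrt{1+\delta}\,(e_\lambda+6T)
\le\sqrt{1+\delta}\,e_\lambda+13T .
\]
Multiplying by $\sqrt{(b-a)/d}$ gives \eqref{eq:path}.
\end{proof}

\section{Proofs}\label{sec:Pf}

\subsection{Proof of Proposition \ref{Pr:reg}}

\emph{The variances.} Since $2lw\le n$, we have $w-2<k_{2,l}-k_{1,l}<2w$.
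Hence
\begin{equation}\label{eq:N}
w-w^{\mu_0}-3<N_l<2w,\qquad\text{where}\quad \sqrt n/2\le w\le\sqrt n .
\end{equation}
Together with $N_l\ge1$ this gives $c\sqrt n\le N_l\le2\sqrt n$. Moreover
$\wt\epsilon\le1-\wt S_l^2\le1$ and $\wt\epsilon\le1/2$, so
\begin{equation}\label{eq:H}
c\sqrt n\le H_l\le C\sqrt n\,\ln n .
\end{equation}
This is $(\mathbf C_2)$.

\emph{The noise.} Fix $l$. Put $\alpha_j=A_{l,j}\wedge H_l$ for
$\iota_l\le j<k_{2,l}$, and $\alpha_{k_{2,l}}=H_l$. With $\sgn0=1$, define
on the whole probability space
\[
t_j=\sigma_l\sgn(y_{j-1})\sqrt{\alpha_j-\alpha_{j-1}}
\quad(\iota_l<j\le k_{2,l}),\qquad
\eta_l=\sigma_l\sum_jt_j\xi_j .
\]
The threshold $H_l$ is $\cF_{\iota_l}$-measurable, so $t_j$ is
$\cF_{j-1}$-measurable. Also $\sum_jt_j^2=1$. The variable $\eta_l$ is
$\cF_{k_{2,l}}$-measurable, and $k_{2,l}<\iota_{l+1}$ for $l<d$. Lemma
\ref{Le:M} therefore gives $(\mathbf C_1)$ with $\cG_l=\cF_{\iota_l}$ and
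$\m=15\varsigma^2$.

\emph{The perturbation.} On $\Gamma$ the weight $t_j$ equals
$\sigma_ly_{j-1}$ for $j<\tau_l$, equals $\varkappa_l\sigma_ly_{j-1}$ for
$j=\tau_l$, and is zero afterwards. Thus
\[
Y_l=\sigma_l\sum_jt_jy_j=\eta_l+\sum_j\sigma_lt_jy_{j-1}S(x_j),
\]
and $\sigma_lt_jy_{j-1}=t_j^2$ unless $j=\tau_l$. This is \eqref{eq:reg}
with
\[
\varpi_l=\sum_jt_j^2\big(S(x_j)-S(z_l)\big)
+\frac{(\varkappa_l-\varkappa_l^2)\,y_{\tau_l-1}^2\,S(x_{\tau_l})}{H_l}.
\]
By \eqref{eq:H} and $h\le(b-a)/\sqrt n$,
\[
|\varpi_l|\le Lh+\frac{\max_jy_j^2}{H_l}\le\frac{C(1+\max_jy_j^2)}{\sqrt n}.
\]
Lemma \ref{Le:y} now gives $\ud\le C\varsigma^2\ln^2n/n$. \qed

\subsection{Proof of Theorems \ref{Th:1} and \ref{Th:2}}

For $0<\delta\le1$ we have $(x+y)^2\le(1+\delta)x^2+2y^2/\delta$. Squaring
\eqref{eq:path} in this way and applying Proposition \ref{Pr:T} proves
Theorem \ref{Th:1}.

Let $\bar S$ be the step function equal to $S(z_l)$ on the $l$-th cell
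$I_l$. For $x\in I_l$ the Cauchy--Schwarz inequality gives
$(S(x)-S(z_l))^2\le\frac{b-a}{d}\int_{I_l}\dot S^2$. Hence
$\Delta=\|S-\bar S\|\le(b-a)\|\dot S\|/d$. For every $\lambda$ the norm
$\|\wh S_\lambda-S\|_d=\|\wh S_\lambda-\bar S\|$ differs from
$\|\wh S_\lambda-S\|$ by at most $\Delta$. So \eqref{eq:path} yields
\[
\|\wh S_*-S\|\le\sqrt{1+\delta}\,\min_{\lambda\in\Lambda}
\|\wh S_\lambda-S\|+13T_d+3\Delta .
\]
Squaring as before, with $(13T_d+3\Delta)^2\le178(T_d^2+\Delta^2)$, proves
Theorem \ref{Th:2}. \qed

\subsection{Proof of Theorem \ref{Th:3}}

If some $N_l\le0$, all the estimators coincide and the claim is trivial.
Otherwise Proposition \ref{Pr:reg} and $d\ge\sqrt n/2$ give, for all
$p\in\cP$,
\[
\rho_d+\frac{(b-a)^2\|\dot S\|^2}{d^2}
\le\frac{C\varsigma^2(\nu\ln n+\ln^2n)}{n}.
\]
The expectation of a minimum is at most the minimum of the expectations, so
Theorem \ref{Th:2} gives the inequality for $\cR_p$. On its right side
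bound $\cR_p$ by $\cR^*$, and then take the supremum over $p$ on the left.
\qed

\appendix
\section{Appendix}

\subsection{Moments of a normalized martingale}

\begin{lemma}\label{Le:M}
Let $p\in\cP$, and let $t_j$, $\iota<j\le k$, be $\cF_{j-1}$-measurable with
$\sum_jt_j^2=1$. Put $M=\sum_jt_j\xi_j$ and $\E'=\E(\,\cdot\,|\cF_\iota)$.
Then $\E'M=0$, $\E'M^2=1$ and $\E'M^4\le15\varsigma^2$.
\end{lemma}

\begin{proof}
The partial sums $M_j$, with $M_\iota=0$, form a martingale. All its
moments are finite because $|t_j|\le1$. The first two claims follow. Next,
\[
M^2-1=2\sum_jM_{j-1}t_j\xi_j+\sum_jt_j^2(\xi_j^2-1),
\]
and both sums consist of martingale differences. Jensen's inequality gives
$M_{j-1}^2\le\E(M^2|\cF_{j-1})$, so
$\E'\sum_jM_{j-1}^2t_j^2\le\E'\big(M^2\sum_jt_j^2\big)=1$. Finally
$\sum_jt_j^4\le1$ and $\E(\xi_1^2-1)^2\le3\varsigma^2$. Hence
\[
\E'M^4=1+\E'(M^2-1)^2\le1+8+6\varsigma^2\le15\varsigma^2 . \qedhere
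\]
\end{proof}

\subsection{The maximum of the process}

\begin{lemma}\label{Le:y}
For $n\ge3$, $p\in\cP$ and $S\in\Theta_{\epsilon,L}$ we have
$\E\max_{0\le j\le n}y_j^4\le C\varsigma^2\ln^2n$.
\end{lemma}

\begin{proof}
Let $\xi^*=\max_{1\le j\le n}|\xi_j|$. From
$|y_j|\le(1-\epsilon)|y_{j-1}|+\xi^*$ we get
$|y_j|\le|y_0|+\xi^*/\epsilon$ by induction. Take $k=[\ln n]+1$, so that
$n^{1/k}\le3$. By Jensen's inequality and \eqref{eq:P},
\[
\E(\xi^*)^4\le\big(n\,\E\xi_1^{4k}\big)^{1/k}\le3\varsigma^2(4k)^2 . \qedhere
\]
\end{proof}

\end{document}
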